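# A Short Proof of Strong Convergence of a Hybrid Algorithm for Generalized Mixed Equilibrium Problems and Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jitpeera, Witthayarat, and Kumam gave a hybrid algorithm in a real Hilbert space for two generalized mixed equilibrium problems, two variational inequalities, and countably many nonexpansive mappings. We give a short, self-contained proof of their strong convergence theorem. We keep their hypotheses (monotone bifunctions with the usual convexity and continuity properties, inverse-strongly monotone mappings, the same parameter conditions, and a common solution), except that their coercivity or boundedness assumption is not needed. One elementary inequality, evaluated at two points, replaces both the separate residual estimates and the separate arguments that identify the limit.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. We write $\operatorname{Fix}(T)$ for the fixed point set of a mapping $T:C\to C$, and call $T$ *nonexpansive* if it is $1$-Lipschitz. For $\alpha>0$, a mapping $A:C\to H$ is *$\alpha$-inverse-strongly monotone* if

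$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\quad \forall x,y\in C. \tag{1.1}$$

Given $F:C\times C\to\mathbb R$ and a proper function $\varphi:C\to\mathbb R\cup\{+\infty\}$, the *generalized mixed equilibrium problem* asks for a point $x\in C$ with

$$F(x,y)+\langle Ax,y-x\rangle+\varphi(y)\ge\varphi(x),\quad \forall y\in C. \tag{1.2}$$

Its solution set is $\mathrm{GMEP}(F,\varphi,A)$. The case $A=0$, $\varphi=0$ is the *equilibrium problem* of Blum and Oettli [1]. The case $F=0$, $\varphi=0$ is the *variational inequality*, whose solution set is

$$\mathrm{VI}(C,A)=\mathrm{GMEP}(0,0,A). \tag{1.3}$$

In 2008, Takahashi, Takeuchi, and Kubota [2] approximated fixed points of a nonexpansive mapping $T$ by projecting a point $x_0$ onto shrinking sets:

$$\begin{gathered}y_n=\alpha_nx_n+(1-\alpha_n)Tx_n,\\ C_{n+1}=\{v\in C_n:\|y_n-v\|\le\|x_n-v\|\},\qquad x_{n+1}=P_{C_{n+1}}x_0.\end{gathered} \tag{1.4}$$

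In 2009, Kumam [3] added an equilibrium problem and a variational inequality to this scheme, and Shehu [4] later treated systems of mixed problems. In 2011, Jitpeera, Witthayarat, and Kumam [5, Theorem 3.1] obtained the theorem considered here. Their proof runs through more than fifty numbered formulas. It estimates each residual in two stages, and then identifies the limit using Opial's condition, a Minty-type argument, and an external proof for the variational inequalities.

General tools for such schemes are also available. Kimura and Takahashi [6] showed that the strong limit can be obtained first, from the nesting of the sets alone. Cegielski, Reich, and Zalas [7] give a systematic account of how residual estimates pass to products and convex combinations of operators. Recently, Uba [8] treated a related scheme in Banach spaces. He takes the limit first, by a Cauchy argument, and then uses a separate limiting argument for each type of constraint. We use the ideas of taking the limit first and of summing residuals, and claim neither as new.

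We know of no earlier simplified proof of the theorem in [5]. The general theory suggests the following route: represent the bifunctions by maximal monotone operators [9], show that the forward-backward maps are averaged [10, 11], and prove a closedness property for varying step sizes, for instance by comparing residuals as in [12].

In this paper, those three stages are replaced by the single inequality (2.6), which follows directly from the definitions. Evaluated at a solution, it gives the descent estimate. Evaluated at the limit point, it shows that this point is a solution. By (1.3), it covers all four problems at once. Once the resolvents are defined, the proof uses only inner product computations and norm limits. We also prove that the resolvents exist, so no lemma is borrowed from [5].

## 2. Preliminaries

The metric projection $u=P_Cx$ is the unique $u\in C$ with $\langle y-u,u-x\rangle\ge0$ for all $y\in C$. Expanding the square gives

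$$\|y-P_Cx\|^2+\|P_Cx-x\|^2\le\|y-x\|^2,\quad \forall y\in C. \tag{2.1}$$

In this section, $\varphi:C\to\mathbb R\cup\{+\infty\}$ is proper, convex, and lower semicontinuous, and $F:C\times C\to\mathbb R$ satisfies the following for all $x,y,u\in C$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\to0^+}F(tu+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

The first lemma only says that the resolvents in the algorithm are defined. In [5] this is quoted from [13], under a coercivity condition (B1) or the condition (B2) that $C$ is bounded. The classical finite intersection and linearization argument (compare [1]) needs neither.

**Lemma 2.1.** *For $r>0$ and $x\in H$, there is exactly one $u\in C$, denoted by $T_r^{(F,\varphi)}x$, such that*

$$F(u,y)+\varphi(y)+\frac1r\langle y-u,u-x\rangle\ge\varphi(u),\quad \forall y\in C. \tag{2.2}$$

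*Proof.* Let $K=\{y\in C:\varphi(y)<\infty\}$. Every solution lies in $K$. If $u$ and $v$ are solutions, test each inequality at the other point and add. By (A2), $\|u-v\|^2\le0$, which proves uniqueness.

For $y\in K$ and $u\in C$, put

$$G_y(u)=F(y,u)+\varphi(u)-\varphi(y)+\frac1r\langle u-y,u-x\rangle .$$

The sets $\{u\in C:G_y(u)\le\varepsilon\}$, with $y\in K$ and $\varepsilon>0$, are closed and convex. They are bounded because the proper lower semicontinuous convex function $F(y,\cdot)+\varphi$ has a continuous affine minorant. Hence they are weakly compact.

Suppose that finitely many of them have empty intersection. Then, for some $y_1,\dots,y_m\in K$ and $\varepsilon>0$, the point $(\varepsilon,\dots,\varepsilon)$ lies outside the convex set $\{(G_{y_k}(u))_{k\le m}:u\in K\}+\mathbb R^m_+$. Separation in $\mathbb R^m$ gives weights $\theta_k\ge0$ with sum $1$ such that $\sum_k\theta_kG_{y_k}\ge\varepsilon$ on $K$. But at $\bar y=\sum_k\theta_ky_k$, convexity and (A2) give the contradiction

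$$\sum_k\theta_kG_{y_k}(\bar y)\le\sum_{k,l}\theta_k\theta_lF(y_k,y_l)\le0.$$

By compactness, some $u\in C$ satisfies $G_y(u)\le0$ for all $y\in K$. In particular, $u\in K$.

Fix $y\in K$ and $t\in(0,1)$. Put $y_t=u+t(y-u)$ and $\Delta=\varphi(y)-\varphi(u)+\frac1r\langle y-u,u-x\rangle$. Since $G_{y_t}(u)\le0$ and $\varphi$ is convex, $F(y_t,u)\le t\Delta$. Thus

$$0=F(y_t,y_t)\le tF(y_t,y)+(1-t)t\Delta .$$

Divide by $t$ and let $t\to0^+$. By (A3), $F(u,y)+\Delta\ge0$, which is (2.2). For $y\notin K$, (2.2) is trivial. ∎

Now let $A:C\to H$ be $\alpha$-inverse-strongly monotone, and define $J_r:C\to C$ by $J_rx=T_r^{(F,\varphi)}(x-rAx)$. For $u\in C$, the equality $u=J_rx$ means that

$$F(u,y)+\varphi(y)+\Big\langle Ax-\frac{x-u}{r},\,y-u\Big\rangle\ge\varphi(u),\quad \forall y\in C. \tag{2.3}$$

Putting $u=x$ shows that

$$\operatorname{Fix}(J_r)=\mathrm{GMEP}(F,\varphi,A),\quad \forall r>0. \tag{2.4}$$

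When $F=0$ and $\varphi=0$, we have $J_rx=P_C(x-rAx)$.

The next lemma is the only tool in the convergence proof. The constant in part (1) is the known one for forward-backward maps [10], and completing the square to obtain it is a standard device (see [11]). We keep the two step sizes independent, so that the same computation also yields part (2).

**Lemma 2.2.** *The following statements hold.*

(1) *If $p\in\mathrm{GMEP}(F,\varphi,A)$, $x\in C$, and $r>0$, then*

$$\|J_rx-p\|^2\le\|x-p\|^2-\Big(1-\frac r{2\alpha}\Big)\|x-J_rx\|^2. \tag{2.5}$$

(2) *If $x_n\in C$, $\inf_nr_n>0$, $x_n\to z$, and $J_{r_n}x_n\to z$, then $z\in\mathrm{GMEP}(F,\varphi,A)$.*

*Proof.* Let $x,y\in C$ and $r,s>0$. Put $u=J_rx$, $v=J_sy$, and $q=(x-u)-(y-v)$. Test the inequality (2.3) for $u$ at $v$, test the one for $v$ at $u$, and add. The finite values $\varphi(u)$ and $\varphi(v)$ cancel. Using (A2), then $u-v=(x-y)-q$ and (1.1), we obtain

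$$\begin{aligned}\Big\langle\frac{x-u}r-\frac{y-v}s,\,u-v\Big\rangle&\ge\langle Ax-Ay,u-v\rangle\\&\ge\alpha\|Ax-Ay\|^2-\|Ax-Ay\|\,\|q\|\ \ge\ -\frac{\|q\|^2}{4\alpha}.\end{aligned} \tag{2.6}$$

(1) Take $y=p$, so that $v=p$ by (2.4). Then (2.6) reads $2\langle x-u,u-p\rangle\ge-\frac r{2\alpha}\|x-u\|^2$. Insert this in $\|x-p\|^2=\|u-p\|^2+\|x-u\|^2+2\langle x-u,u-p\rangle$.

(2) Take $x=x_n$, $r=r_n$, $y=z$, and $s=\alpha$, so that $v=J_\alpha z$ does not depend on $n$. Since $(x_n-J_{r_n}x_n)/r_n\to0$, the two ends of (2.6) give, in the limit,

$$-\frac1\alpha\|z-v\|^2\ge-\frac1{4\alpha}\|z-v\|^2 .$$

Hence $z=J_\alpha z$, and (2.4) applies. ∎

## 3. Main Result

The following is [5, Theorem 3.1] without the assumption that (B1) or (B2) holds.

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Suppose that $F_1,F_2:C\times C\to\mathbb R$ satisfy (A1)–(A4), and that $\varphi_1,\varphi_2:C\to\mathbb R\cup\{+\infty\}$ are proper, convex, and lower semicontinuous. Let $A,B,D,E:C\to H$ be inverse-strongly monotone with constants $\alpha,\beta,\delta,\eta$, respectively, and let $T_1,T_2,\ldots:C\to C$ be nonexpansive. Assume that*

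$$\Theta:=\bigcap_{i=1}^\infty\operatorname{Fix}(T_i)\cap\mathrm{GMEP}(F_1,\varphi_1,A)\cap\mathrm{GMEP}(F_2,\varphi_2,B)\cap\mathrm{VI}(C,D)\cap\mathrm{VI}(C,E)\ne\emptyset .$$

*Take $x_0\in C$, $C_{1,i}=C_1=C$, and $x_1=P_{C_1}x_0$. For $n,i\ge1$, define*

$$\begin{aligned}
t_n&=T_{r_n}^{(F_1,\varphi_1)}(x_n-r_nAx_n),\\
u_n&=T_{s_n}^{(F_2,\varphi_2)}(x_n-s_nBx_n),\\
w_n&=\xi_nP_C(u_n-\lambda_nDu_n)+(1-\xi_n)P_C(t_n-\mu_nEt_n),\\
y_{n,i}&=\alpha_{n,i}x_0+(1-\alpha_{n,i})T_iw_n,\\
C_{n+1,i}&=\big\{v\in C_{n,i}:\|y_{n,i}-v\|^2\le\|x_n-v\|^2+\alpha_{n,i}\big(\|x_0\|^2+2\langle w_n-x_0,v\rangle\big)\big\},\\
C_{n+1}&=\bigcap_{i=1}^\infty C_{n+1,i},\qquad x_{n+1}=P_{C_{n+1}}x_0,
\end{aligned} \tag{3.1}$$

*where the weights $\alpha_{n,i},\xi_n$ lie in $[0,1]$ and*

- (i) $0<a\le r_n\le b<2\alpha$;
- (ii) $0<c\le s_n\le d<2\beta$;
- (iii) $\lim_{n\to\infty}\alpha_{n,i}=0$ *for each* $i$;
- (iv) $\lim_{n\to\infty}\xi_n=\xi\in(0,1)$;
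- (v) $0<e\le\lambda_n\le f<2\delta$;
- (vi) $0<g\le\mu_n\le j<2\eta$.

*Then $\{x_n\}$ is well defined and converges strongly to $P_\Theta x_0$.*

*Proof.* Put $u_n'=P_C(u_n-\lambda_nDu_n)$ and $t_n'=P_C(t_n-\mu_nEt_n)$. The four moves

$$x_n\mapsto u_n,\qquad u_n\mapsto u_n',\qquad x_n\mapsto t_n,\qquad t_n\mapsto t_n' \tag{3.2}$$

are maps of the form $J_r$, for the data $(F_2,\varphi_2,B)$, $(0,0,D)$, $(F_1,\varphi_1,A)$, and $(0,0,E)$, respectively. Set $\kappa=1-\max\{\frac b{2\alpha},\frac d{2\beta},\frac f{2\delta},\frac j{2\eta}\}>0$ and

$$R_n=\xi_n\big(\|x_n-u_n\|^2+\|u_n-u_n'\|^2\big)+(1-\xi_n)\big(\|x_n-t_n\|^2+\|t_n-t_n'\|^2\big).$$

Let $p\in\Theta$. Whenever $x_n\in C$ is defined, convexity of $\|\cdot\|^2$ and Lemma 2.2(1), applied to each move, give

$$\|T_iw_n-p\|^2\le\|w_n-p\|^2\le\xi_n\|u_n'-p\|^2+(1-\xi_n)\|t_n'-p\|^2\le\|x_n-p\|^2-\kappa R_n. \tag{3.3}$$

*Step 1. The sequence is well defined.* The inequality defining $C_{n+1,i}$ is affine in $v$, because the terms $\|v\|^2$ cancel. Every $p\in\Theta$ satisfies it, since by (3.3)

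$$\begin{aligned}\|y_{n,i}-p\|^2&\le\|w_n-p\|^2+\alpha_{n,i}\big(\|x_0-p\|^2-\|w_n-p\|^2\big)\\&\le\|x_n-p\|^2+\alpha_{n,i}\big(\|x_0\|^2+2\langle w_n-x_0,p\rangle\big).\end{aligned}$$

By induction, the sets $C_n$ are closed, convex, and decreasing, and they contain $\Theta$.

*Step 2. The sequence converges strongly.* By (2.1),

$$\|y-x_n\|^2+\|x_n-x_0\|^2\le\|y-x_0\|^2,\quad \forall y\in C_n. \tag{3.4}$$

Taking $y=p$ shows that $\|x_n-x_0\|^2$ is bounded. Taking $y=x_m$ with $m\ge n$ shows that it is nondecreasing, hence convergent, and then that $\{x_n\}$ is a Cauchy sequence. Its limit $z$ lies in every $C_n$.

*Step 3. The auxiliary sequences also converge to $z$.* Fix $i$. By (3.3), $\{w_n\}$ and $\{T_iw_n\}$ are bounded. Since $z\in C_{n+1,i}$, condition (iii) gives $y_{n,i}\to z$. Therefore

$$T_iw_n=y_{n,i}-\alpha_{n,i}(x_0-T_iw_n)\to z .$$

Now (3.3) yields $\kappa R_n\le\|x_n-p\|^2-\|T_iw_n-p\|^2\to0$. By (iv), all four differences in $R_n$ tend to zero. Hence $u_n,u_n',t_n,t_n'$, and so $w_n$, converge to $z$.

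*Step 4. The limit is $P_\Theta x_0$.* By Lemma 2.2(2), applied to each move in (3.2), $z$ solves both mixed problems and both variational inequalities. Also $T_iz=\lim_nT_iw_n=z$ for every $i$. Thus $z\in\Theta$. For any $p\in\Theta$, letting $n\to\infty$ in (3.4) with $y=p$ gives

$$\|p-z\|^2+\|z-x_0\|^2\le\|p-x_0\|^2 .$$

So $z$ is the unique point of $\Theta$ nearest to $x_0$. ∎

**Remark 3.2.** Two conventions that are tacit in [5] are explicit above. First, the weights lie in $[0,1]$, as the convexity estimates (3.2) and (3.4) of that paper require. Second, the recursion starts at $n=1$, since $x_1$ is prescribed. Starting at $n=0$ with $C_{0,i}=C$ only shifts the index. We also note that Step 4 of [5] uses $\|x_n-z\|\to0$ without having proved it. Our Step 2 supplies this fact.

Taking $T_i=T$ and $\alpha_{n,i}=\alpha_n$ for all $i$ recovers [5, Corollary 3.2].

**Corollary 3.3.** *Under the hypotheses of Theorem 3.1 with a single nonexpansive mapping $T$, the scheme (3.1) with the index $i$ omitted converges strongly to $P_\Theta x_0$.*

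## 4. Some Applications

The three kinds of application in [5] follow by substitution, now without (B1) or (B2). In each case the remaining hypotheses of Theorem 3.1, including $\Theta\ne\emptyset$, stay in force, and $x_n\to P_\Theta x_0$.

### 4.1. Complementarity Problem

Let $C$ be a closed convex cone. Testing the variational inequality for $u$ at $0$ and at $2u$ shows that

$$\mathrm{VI}(C,D)=\{u\in C:\langle Du,u\rangle=0\ \text{ and }\ \langle Du,y\rangle\ge0\ \ \forall y\in C\}.$$

The same holds for $E$. The limit therefore solves the complementarity problems for $D$ and $E$.

### 4.2. Optimization Problem

Let $F_1=F_2=0$ and $A=B=0$. Then $\mathrm{GMEP}(0,\varphi_k,0)=\operatorname{argmin}_C\varphi_k$, so the limit minimizes both $\varphi_1$ and $\varphi_2$ over $C$. Here $\alpha$ and $\beta$ are arbitrary, so (i) and (ii) only require $r_n$ and $s_n$ to stay in a compact subset of $(0,\infty)$.

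### 4.3. Minimization Problem

Let $C=H$, and let $\psi_1,\psi_2:H\to\mathbb R$ be convex and Fréchet differentiable. The Baillon–Haddad theorem [14] states that a $(1/\delta)$-Lipschitz gradient of such a function is $\delta$-inverse-strongly monotone. If $\nabla\psi_1$ and $\nabla\psi_2$ have Lipschitz constants $1/\delta$ and $1/\eta$, we may therefore take $D=\nabla\psi_1$ and $E=\nabla\psi_2$. Since $\mathrm{VI}(H,\nabla\psi_k)=\operatorname{argmin}\psi_k$, the limit minimizes both functions.
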